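# Varying Index Coefficient Models with Collinear Covariates via Higher-order Stein's Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the indices of a high-dimensional varying index coefficient model whose linear covariates may have a singular covariance matrix. Existing Stein estimators invert this matrix. When it has rank one, the model is a two-layer neural network, for which worst-case guarantees are exponential in the width. We determine the complexity between these extremes. Suppose that the matrix satisfies the restricted eigenvalue condition of order $q$ and that $m\ge q$ components are active. We prove that one Stein identity of order $O(m/q)$ determines every index whose Stein coefficient at that order is nonzero. We also give an estimator whose sample size and running time have exponent $O(m/q)$. It is therefore polynomial when the number of components exceeds the sparse regression limit by any constant factor. The links are unknown, four moments suffice, and the indices need not be generic, incoherent or linearly independent. A statistical query lower bound shows that the exponent $m/q$ is optimal up to a constant. The main tool is a family of polynomials that localizes an arbitrary point configuration, with a degree that does not depend on the spacing of the points.

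## 1. Introduction

The varying index coefficient model of Ma and Song (2015) is
$$y=\sum_{j=1}^{d_2}z_j\,f_j(\langle x,\beta_j^\star\rangle)+\epsilon,\qquad \mathbb E[\epsilon\mid x,z]=0. \tag{1}$$
The covariates $x\in\mathbb R^{d_1}$ and $z\in\mathbb R^{d_2}$ are observed. The links $f_j$ and the unit vectors $\beta_j^\star$ are unknown. We suppose that the unknown active set $\mathcal J=\{j:f_j\not\equiv0\}$ has at most $m$ elements, and that each $\beta_j^\star$ has at most $s$ nonzero entries. The dense case $m=d_2$, $s=d_1$ is included.

Na, Yang, Wang and Kolar (2019) asked whether the indices can be estimated both accurately and efficiently. They showed that they can, without fitting the links, when $\Sigma=\mathbb E[zz^\top]$ is invertible and $\mathbb E f_j'\ne0$. Stein's identity gives the product of a rescaled index matrix with $\Sigma$, and they multiply by an estimate of $\Sigma^{-1}$. They left estimators of higher order to future work.

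Invertibility is what separates this problem from a hard one. For $z\equiv(1,\dots,1)$, model (1) is a two-layer network of width $m$. Even with ReLU links and Gaussian $x$, correlational query algorithms then have complexity $d_1^{\Theta(m)}$ (Diakonikolas et al., 2020; Diakonikolas and Kane, 2024). Many designs lie between the two cases, including linked genotypes, factor models and supersaturated experiments. With such designs a linear model is unidentifiable once too many coefficients are active. This leads to our question:

*How much collinearity in $z$ can an efficient estimator of the indices tolerate?*

We measure collinearity by the order $q$ up to which $\Sigma$ satisfies the restricted eigenvalue condition of the Lasso. The answer is that the exponent of the problem is $\Theta(m/q)$. Each additional order of Stein's identity pays for a further constant multiple of $q$ components.

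**Main Contributions.** First, we prove that a Stein moment of any order $k\ge1000\,m/q$ determines the indices stably. The only geometric condition is that no small cap contains more than $q/22$ indices, and a condition of this kind is necessary. Second, we construct an estimator that runs in time $\mathrm{poly}(n,d_2)(d_1m/\Delta)^{O(k)}$, where $\Delta$ is the radius of the cap. It uses no precision matrix. After a burn-in, its error is proportional to $\sqrt{s\log(d_1d_2)/n}$. Third, we prove that statistical query algorithms need exponent $\Omega(m/q)$, even for identical, known links with no vanishing Stein coefficient. An exponential-time estimator avoids the burn-in, so this obstruction is computational.

**Related Work.** Stein estimators for single-index models are due to Yang, Balasubramanian and Liu (2017), and higher-order scores to Janzamin, Sedghi and Anandkumar (2014). For model (1), Li, Tang and Zhang (2021) weakened the moment condition of Na et al. within the first-order approach.

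Our moment is a tensor with one known factor. Kruskal's uniqueness condition (Sidiropoulos and Bro, 2000) requires order $k\ge m$ as soon as three indices are coplanar. The reason is that Kruskal ranks only add under columnwise tensor products in the worst case. Bhaskara, Charikar, Moitra and Vijayaraghavan (2014) showed that they multiply robustly after random perturbation. We obtain a multiplicative bound with no perturbation, from a deterministic condition on $\Sigma$.

For networks with several outputs, the polynomial-time guarantees of Ge et al. (2019) and Bakshi, Jayaram and Woodruff (2019) use at least as many outputs as hidden units. With one output, Diakonikolas and Kane (2024) learn arbitrary ReLU networks to error $\varepsilon$ in time $(d_1m/\varepsilon)^{O(m)}$. Polynomial guarantees are known under nearly orthogonal indices (Oko et al., 2024) or positive output weights (Diakonikolas et al., 2026; Zheng, 2026). These conditions limit cancellation among components, which is the difficulty here. Our planar subproblem resembles super-resolution of mixtures, which has been studied under minimum separation (Li and Chi, 2019). Schiebinger, Robeva and Recht (2018) dispense with separation for positive sources. Our amplitudes have arbitrary signs, and separation does not enter the order $k$.

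We borrow three devices. Alternating a sparse recovery step with a structured projection comes from model-based compressed sensing (Baraniuk et al., 2010). Hard instances with equally spaced directions in a hidden plane come from Diakonikolas et al. (2020). The query counting argument is that of Szörényi (2009).

**Notations.** We write $[d]=\{1,\dots,d\}$, and $h_I$ for the restriction of a vector $h$ to $I$. For an array, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are the sum and the maximum of the absolute entries. For unit vectors, $\mathrm{dist}(\beta,\beta')=\min_\pm\|\beta\pm\beta'\|_2$. The letter $C$ denotes absolute constants. Running times count arithmetic operations and score evaluations, and a linear program costs a polynomial in its size.

## 2. Estimation via Higher-order Stein's Identities

Let $x$ have a known, positive, $k$ times differentiable density $p$. Its score of order $k$ is $S_k(x)=(-1)^k\nabla^kp(x)/p(x)$.

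**Assumption 1 (Regularity).** The covariates $x$ and $z$ are independent, and for each $j$,
$$\mathbb E\big[f_j(\langle x,\beta_j^\star\rangle)S_k(x)\big]=\mu_j(\beta_j^\star)^{\otimes k}\qquad\text{with }|\mu_j|\le1 .$$

The identity holds with $\mu_j=\mathbb E f_j^{(k)}(\langle x,\beta^\star_j\rangle)$ whenever $k$ integrations by parts leave no boundary term. The bound on $\mu_j$ only fixes the scale of $y$. For standard Gaussian $x$, the identity holds for every square-integrable link, and $\mu_j$ is a Hermite coefficient. A link that is not a polynomial then has $\mu_j\ne0$ for infinitely many $k$.

Assumption 1 gives an $\mathbb R^{d_2}$-valued multilinear form that can be estimated from data:
$$T(u_1,\dots,u_k):=\mathbb E\big[y\,\langle S_k(x),u_1\otimes\dots\otimes u_k\rangle\,z\big]=\Sigma\,\Big(\mu_j\prod_{t=1}^k\langle\beta_j^\star,u_t\rangle\Big)_{j\in[d_2]} . \tag{2}$$

Each value of $T$ is $\Sigma$ applied to an $m$-sparse vector. If $\Sigma$ is invertible, or if $m$ is small enough for sparse regression, this vector can be recovered and $k=1$ suffices. Otherwise we take linear combinations of values of $T$. These replace the product in (2) by any homogeneous polynomial of degree $k$ in $\beta_j^\star$. We will choose polynomials that make the vector nearly $q$-sparse.

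## 3. Overview of Results

Throughout, $44\le q\le m\le d_2$ and $k\ge1000\,m/q$. We have not tried to optimize these constants. Our condition on $z$ is that of Bickel, Ritov and Tsybakov (2009).

**Assumption 2 (Restricted eigenvalue).** The diagonal entries of $\Sigma$ are at most $1$. There is $\kappa>0$ such that $h^\top\Sigma h\ge\kappa\|h_I\|_2^2$ whenever $|I|\le q$ and $\|h_{I^c}\|_1\le3\|h_I\|_1$.

For example, let $z$ be driven by $\varrho$ isotropic factors with independent random loadings $\pm\varrho^{-1/2}$. With high probability, Assumption 2 holds with $\kappa\asymp1$ and $q\asymp\varrho/\log(ed_2/\varrho)$ (Rudelson and Zhou, 2013). Thus $m/q$ is bounded if the rank is a fixed fraction of $d_2$, even when every component is active.

**Assumption 3 (No crowding).** Let $b=\lfloor q/22\rfloor$. There is $\Delta\in(0,1]$ such that, for each $j\in\mathcal J$, at most $b$ elements $j'\in\mathcal J$ (counting $j$) satisfy $\sin\angle(\beta_j^\star,\beta_{j'}^\star)<\Delta$.

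The indices may repeat, lie in one plane, and cluster at many scales.

**Assumption 4 (Finite fourth moment).** For some $M\ge1$, all $j$ and all unit vectors $u_1,\dots,u_k$,
$$\mathbb Ey^4\vee\mathbb Ez_j^4\vee\mathbb E\langle S_k(x),u_1\otimes\dots\otimes u_k\rangle^4\le M .$$

For standard Gaussian $x$, the last moment is at most $9^k(k!)^2$ by hypercontractivity.

Table 1 summarizes the results for $k\asymp m/q$. Our estimators take $m,q,s,\kappa,\Delta,M$ as inputs.

| Method | Cost of constant accuracy | Result |
|---|---|---|
| Time $\mathrm{poly}(n,d_2)(d_1m/\Delta)^{O(m/q)}$ | $n=(ms/\Delta)^{O(m/q)}\log(d_1d_2)$ | Theorems 8 and 9 |
| Statistical queries | tolerance $s^{-\Omega(m/q)}$, or $e^{\Omega(\sqrt s)}s^{-O(m/q)}$ queries | Theorem 12 |
| Unlimited time | $n=(m/\Delta)^{O(m/q)}\,s\log(d_1d_2)$ | Proposition 13 |

*Table 1: Summary, omitting polynomial factors in $M$, $1/\kappa$ and $1/|\mu_j|$.*

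We fix the abbreviations
$$\Lambda=4q/\kappa,\qquad L=\lfloor44m/q\rfloor+1,\qquad N=2L,\qquad r=11(N-2).$$
Note that $\Lambda\ge1$ and $r+22=11N\le k$.

## 4. Recovery in the Plane

We first solve a deterministic problem with two-dimensional indices. Call a matrix $A$ *admissible* if $\|A-\Sigma\|_{\max}\le1/(12\Lambda)$. In particular $\|A\|_{\max}\le2$. For $Y\in\mathbb R^{d_2}$, define the linear program
$$\mathcal D(Y)\in\arg\min_g\ \|g\|_1+2\Lambda\|Ag-Y\|_\infty .$$
The next lemma is a standard null space argument (see Foucart and Rauhut, 2013).

**Lemma 5.** Let Assumption 2 hold, let $A$ be admissible and let $|I|\le q$. For all $h,g,\zeta\in\mathbb R^{d_2}$:

(a) $\|h_I\|_1\le\frac13\|h\|_1+\Lambda\|Ah\|_\infty$.

(b) $\|\mathcal D(Ag+\zeta)-g\|_1\le6\|g_{I^c}\|_1+12\Lambda\|\zeta\|_\infty$.

A *form* is a homogeneous polynomial in $(\cos\theta,\sin\theta)$. Its norm $\|P\|$ is the sum of its absolute coefficients. The monomials of degree $r$ are $P_a=\cos^{r-a}\theta\,\sin^a\theta$, for $0\le a\le r$.

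A *configuration* $\nu=(c_j,\theta_j)_{j\in[d_2]}$ consists of amplitudes $c_j\in\mathbb R$ and angles $\theta_j\in[0,\pi)$. Its *atoms* are the $j$ with $c_j\ne0$. We write
$$\nu(P)=(c_jP(\theta_j))_{j\in[d_2]},\qquad(\nu-\nu')(P)=\nu(P)-\nu'(P).$$
Fix an integer $G\ge N$. Call $\nu$ *regular* if it has at most $m$ atoms, with at most $b$ of them in each *arc* $[\pi i/G,\pi(i+1)/G)$.

**Theorem 6 (Planar recovery).** Let Assumption 2 hold, let $A$ be admissible and put $H=(3G)^{11N}$.

(a) Any two regular configurations satisfy
$$\max_a\|(\nu-\nu')(P_a)\|_1\le2\Lambda H\max_a\|A(\nu-\nu')(P_a)\|_\infty . \tag{3}$$

(b) Let $\nu$ be regular with $\max_j|c_j|\le R$, and let $\delta>0$. Suppose $\|Y_a-A\nu(P_a)\|_\infty\le\delta$ for all $a$. From $A,R,\delta$ and $(Y_a)$, the algorithm below computes $\hat\nu$ with
$$\max_a\|(\hat\nu-\nu)(P_a)\|_1\le600\,\Lambda^2H^2\delta$$
in time $G^L\,\mathrm{poly}(d_2,G,1+R/\delta)$.

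The degree $r\le968\,m/q$ does not depend on $G$. The two obvious ways of making $\nu(P)$ sparse do not achieve this. Placing roots at all but $q$ atoms takes degree $m-q$. A translation-invariant kernel of degree $r$ resolves only distances of order $1/r$, and all the atoms may be much closer together than that. We use forms adapted to the configuration.

A *knot set* $\tau$ is a subset of $\{\pi i/G:0\le i<G\}$ that contains $0$. It cuts $[0,\pi)$ into half-open *cells*. Let $\mathcal C(\tau)$ be the set of configurations with at most $b$ atoms in each cell. Adding knots enlarges $\mathcal C(\tau)$.

Given $N$ knots $0=\tau_1<\dots<\tau_N$, put $\tau_{N+1}=\pi$ and define
$$w_l(\theta)=\big[\cot(\theta-\tau_{l+1})-\cot(\theta-\tau_l)\big]\prod_{i=1}^N\sin(\theta-\tau_i),\qquad l\in[N]. \tag{4}$$
After cancellation, $w_l$ is a form of degree $N-2$. For $\mathbf l=(l_1,\dots,l_{11})\in[N]^{11}$, the product $K_{\mathbf l}=w_{l_1}\cdots w_{l_{11}}$ is a form of degree $r$. Set
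$$[\![\nu-\nu']\!]=\sum_{\mathbf l}\|(\nu-\nu')(K_{\mathbf l})\|_1 .$$

**Lemma 7 (Localization).** For every set $\tau$ of $N$ knots, the following hold.

(a) If $\theta\in[\tau_l,\tau_{l+1})$, then $|w_l(\theta)|=\frac12\sum_{i=1}^N|w_i(\theta)|$.

(b) For any $\nu,\nu'\in\mathcal C(\tau)$ there are sets $I_{\mathbf l}\subset[d_2]$ with $|I_{\mathbf l}|\le q$ and
$$\sum_{\mathbf l}\big\|[(\nu-\nu')(K_{\mathbf l})]_{I_{\mathbf l}^c}\big\|_1\le\tfrac1{40}[\![\nu-\nu']\!] .$$

(c) We have $\sum_{\mathbf l}\|K_{\mathbf l}\|\le3^{11N}$. Each $P_a$ is a linear combination of the $K_{\mathbf l}$ with coefficients at most $G^{11N}$ in absolute value.

By (a), the cell containing $\theta$ carries exactly half of the mass, however unevenly the knots are spaced. Products of eleven factors amplify this into (b). It is essential that (b) holds for differences, even when $\nu$ and $\nu'$ almost cancel.

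**Algorithm.** Extend $P_a\mapsto Y_a$ to a linear map $P\mapsto Y(P)$. Let $G'=G\lceil\pi mRr/\delta\rceil$. For each set $\tau$ of $L$ knots, choose any set of $N$ knots containing it, and build the $K_{\mathbf l}$ from that larger set. Start from $\nu^0=0$ and perform $\lceil\log_2(1+mR/\delta)\rceil$ rounds of two steps.

1. For each $\mathbf l$, set $Z_{\mathbf l}=\nu^t(K_{\mathbf l})+\mathcal D\big(Y(K_{\mathbf l})-A\nu^t(K_{\mathbf l})\big)$.
2. Let $\nu^{t+1}$ minimize $\sum_{\mathbf l}\|Z_{\mathbf l}-\nu'(K_{\mathbf l})\|_1$ over those $\nu'\in\mathcal C(\tau)$ whose angles are multiples of $\pi/G'$.

Among the final iterates for all $\tau$, return the one with the smallest residual $\max_a\|Y_a-A\hat\nu(P_a)\|_\infty$.

Step 2 can be solved exactly, because its objective is a sum over $j$. For a given $j$ and angle, the best amplitude is a weighted median. This gives the cost of placing $j$ in each cell, and the cost of setting $c_j=0$ is explicit. What remains is a minimum-cost assignment with capacity $b$ per cell.

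## 5. Sparse Index Recovery

We reduce model (1) to the planar problem. Set $G=\lceil7000\,m^3/\Delta\rceil$. For $u,v\in\mathbb R^{d_1}$, write
$$(\langle\beta_j^\star,u\rangle,\langle\beta_j^\star,v\rangle)=\rho_j(\cos\theta_j,\sin\theta_j),\qquad\rho_j\in\mathbb R,\ \theta_j\in[0,\pi).$$
For a unit vector $e$, let $\nu_e$ be the configuration with these angles and with amplitudes
$$c_j=\mu_j\langle\beta_j^\star,e\rangle\langle\beta_j^\star,u\rangle^{k-1-r}\rho_j^{\,r}.$$
Let $\tilde\beta_j=\mu_j\langle\beta_j^\star,u\rangle^{k-1}\beta_j^\star$. With powers denoting repeated arguments, (2) gives
$$T(e,u^{k-1-a},v^a)=\Sigma\,\nu_e(P_a),\qquad[\nu_e(P_0)]_j=\langle\tilde\beta_j,e\rangle . \tag{5}$$

We estimate every expectation by the median of $n_0=\lceil16k\log(d_1d_2)\rceil$ block means from $n$ observations. Put $\lambda=3M\sqrt{n_0/n}$, and let $A$ be the entrywise estimate of $\Sigma$.

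**Decoding at scale $W$.** The input consists of estimates of the left side of (5), for each $a$ and each standard basis vector $e=e_i$. For each $i$, run the algorithm of Section 4 with $R=m^{k-1}$ and $\delta=\lambda W^k$. Take $[\hat\nu(P_0)]_j$ as the estimate of the $i$-th entry of $\tilde\beta_j$. For each $j$, keep the $s$ entries of largest magnitude, giving $\bar\beta_j$. Return $\hat\beta_j=\bar\beta_j/\|\bar\beta_j\|_2$, or any unit vector if $\bar\beta_j=0$.

**First stage.** Estimate all entries of $T$, and set to zero the estimates of magnitude at most $\lambda$. Draw independent $u,v\sim N(0,I_{d_1})$. Evaluate the thresholded tensor at the arguments in (5), and decode at scale $W=200\,ms$.

**Theorem 8 (Index recovery).** Let Assumptions 1–4 hold with $k\ge1000\,m/q$. With probability at least $0.98$, the first stage satisfies
$$\mathrm{dist}(\hat\beta_j,\beta_j^\star)\le\Big(\frac{ms}\Delta\Big)^{Ck}\frac{M}{\kappa^2|\mu_j|}\sqrt{\frac{\log(d_1d_2)}n}$$
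for every $j$ with $\mu_j\ne0$. It runs in time $\mathrm{poly}(n,d_2)(d_1m/\Delta)^{Ck}$.

The bound for one index needs no lower bound on the other Stein coefficients. If all of them are bounded below, a second stage removes the factor $s^{Ck}$ from the rate.

**Second stage.** Let $Q$ be the orthogonal projector onto the span of the $m$ longest vectors $\bar\beta_j$ from the first stage. Draw independent $u,v\sim N(0,Q)$. Estimate the left side of (5) directly from $n$ new observations, and decode at scale $W=200\,m$.

**Theorem 9 (Parametric rate).** Under the conditions of Theorem 8, suppose that $|\mu_j|\ge\mu>0$ on $\mathcal J$ and
$$n\ge(ms/\Delta)^{Ck}M^2\kappa^{-4}\mu^{-2}\log(d_1d_2).$$
With probability at least $0.95$, and within the same time bound, the second stage satisfies
$$\mathrm{dist}(\hat\beta_j,\beta_j^\star)\le\Big(\frac m\Delta\Big)^{Ck}\frac{M}{\kappa^2|\mu_j|}\sqrt{\frac{s\log(d_1d_2)}n}\qquad\text{for all }j\in\mathcal J. \tag{6}$$

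The dependence of (6) on $s$, $d_1$ and $n$ is the one that Na et al. obtain for invertible $\Sigma$. Both theorems rest on Theorem 6 and the next lemma. Call $(u,v)$ *good* if:

- $|\langle\beta_j^\star,u\rangle|\ge1/(2000m)$ and $|\rho_j|\le m$ for all $j\in\mathcal J$;
- each arc contains at most $b$ of the angles $\theta_j$, $j\in\mathcal J$.

**Lemma 10.** Let Assumption 3 hold. Let $Q$ be an orthogonal projector with $\|Q\beta_j^\star-\beta_j^\star\|_2\le\Delta/4$ for all $j\in\mathcal J$. Then independent $u,v\sim N(0,Q)$ are good with probability at least $0.997$.

Without noise we obtain a uniqueness theorem for tensors. A *valid parameter* is a list $(\mu_j,\beta_j)_{j\in[d_2]}$ of reals and unit vectors such that $\{j:\mu_j\neq0\}$ has at most $m$ elements and satisfies Assumption 3. Let $\Sigma_j$ be the $j$-th column of $\Sigma$.

**Corollary 11.** Let Assumption 2 hold and let $k\ge1000\,m/q$. Among valid parameters, the tensor $\sum_j\mu_j\,\Sigma_j\otimes\beta_j^{\otimes k}$ determines every $\mu_j\beta_j^{\otimes k}$.

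In particular, if the $\beta_j$ are pairwise nonparallel and $k\ge1000$, then any set of at most $kq/1000$ of the tensors $\Sigma_j\otimes\beta_j^{\otimes k}$ is linearly independent. Kruskal rank $q$ alone would not give this. Indeed, for distinct $t_j$, any $q$ of the vectors $a_j=(1,t_j,\dots,t_j^{q-1})$ are independent, but the tensors $a_j\otimes(1,t_j)^{\otimes k}$ span at most $q+k$ dimensions.

## 6. Lower Bounds

A statistical query of tolerance $\eta$ is a function $\psi(x,z,y)\in[-1,1]$. It may be answered by any number within $\eta$ of $\mathbb E\psi$. Such a query models an average of about $\eta^{-2}$ observations.

Let $x\sim N(0,I_{d_1})$, $d_2=m$ and $17\le s\le d_1$. Let $f=\sin+\cos$, whose Stein coefficient at every order is $\pm e^{-1/2}$. Fix an integer $k_0\ge0$ and put $\phi_j=2\pi j/m$. Let $\Pi$ be the orthogonal projector onto the space of vectors $(t(\phi_j))_{j\in[m]}$, where $t$ ranges over real trigonometric polynomials of degree at most $k_0$.

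**Theorem 12 (Statistical query lower bound).** Let $z$ have any law satisfying one of the following.

(a) $\Sigma=I-\Pi$ and $2k_0+1\le m/(32q)$. In this case Assumption 2 holds with $\kappa=1/2$.

(b) $(2k_0+1)\,\mathrm{rank}(\Sigma)\le m/2$.

There is a family of instances of (1) with the following properties.

- The links are $f_j=\alpha_jf$ for a fixed $\alpha\in[-1,1]^m$. In case (a) all $\alpha_j=1$. In case (b) at least half of them are $\pm1$.
- The indices are $s$-sparse, Assumption 3 holds with $\Delta=1/m$, and $|y|\le\sqrt2\|z\|_1$.
- The moments (2) vanish at all orders up to $k_0$.
- Fix any $j$. Suppose an algorithm uses queries of tolerance $\sqrt2\,s^{-(k_0+1)/8}$ and achieves $\mathrm{dist}(\hat\beta_j,\beta_j^\star)\le1/2$ with probability at least $1/2$ on every instance. Then it makes at least $s^{-(k_0+1)/4}\big(e^{\sqrt s/16}/4-2\big)$ queries.

If $m\ge32q$, the largest $k_0$ allowed in (a) has $k_0+1>m/(96q)$. So both the Stein order and the exponent in Theorem 8 are optimal up to constants.

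This comparison holds within one computational model. The first stage only needs, to accuracy $\lambda$, means of variables with second moment at most $M^2$. Clipping them at $2M^2/\lambda$ turns each into a query of tolerance $\lambda^2/(4M^2)$. Now take Gaussian $z$ in case (a), with $s=d_1$, $m\le d_1^{O(1)}$ and $32\le m/q\le d_1^{0.49}$. The optimal value of the number of queries plus the inverse tolerance is then $d_1^{\Theta(m/q)}$.

Case (b) applies to every design of low rank. For the random factor design of Section 3 with $m=d_2\ge2\varrho$, the exponent lies between constant multiples of $m/\varrho$ and $(m/\varrho)\log(em/\varrho)$.

Case (a) also shows that Assumption 3 is needed. With $k_0=0$ and $m=32q$ we have $\sum_jz_j=0$. Hence $32q$ components with a common link and a common index contribute nothing to $y$.

Finally, the burn-in $s^{\Theta(m/q)}$ is not statistical.

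**Proposition 13.** Under the conditions of Theorem 8, there is an estimator, with no bound on its running time, that for every $n$ satisfies the inequality in (6) for all $j$ with $\mu_j\neq0$, with probability at least $0.99$.

## 7. Conclusion

Efficient estimation in model (1) does not require an invertible covariance matrix. Under a restricted eigenvalue condition of order $q$, the necessary and sufficient Stein order for $m$ components is $\Theta(m/q)$. The same ratio is the exponent of the statistical query complexity. This connects the first-order theory of Na et al. with the exponent $\Theta(m)$ known for two-layer networks.

Our constants are large, and the estimator is not meant for practical use as it stands. We do not know whether the logarithmic gap for random factor designs can be closed. The lower bound uses noise that depends on $(x,z)$, as (1) permits. Whether independent noise allows a smaller exponent is open.

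## Appendix A. Proofs of Lemmas

### A.1 Proof of Lemma 5

(a) Suppose first that $\|h_{I^c}\|_1\le3\|h_I\|_1$. Then
$$\kappa\|h_I\|_1^2/q\le h^\top\Sigma h\le\|h\|_1\|\Sigma h\|_\infty\le4\|h_I\|_1\|\Sigma h\|_\infty ,$$
so $\|h_I\|_1\le\Lambda\|\Sigma h\|_\infty$. Otherwise $\|h_I\|_1\le\|h\|_1/4$. Admissibility gives $\Lambda\|\Sigma h\|_\infty\le\Lambda\|Ah\|_\infty+\|h\|_1/12$, and (a) follows in both cases.

(b) Let $h=\mathcal D(Ag+\zeta)-g$. By optimality,
$$\|g+h\|_1+2\Lambda\|Ah-\zeta\|_\infty\le\|g\|_1+2\Lambda\|\zeta\|_\infty .$$
The triangle inequality on $I$ and on $I^c$ gives
$$\|g+h\|_1\ge\|g\|_1-2\|g_{I^c}\|_1+\|h\|_1-2\|h_I\|_1.$$
Therefore
$$\|h\|_1-2\|h_I\|_1+2\Lambda\|Ah\|_\infty\le2\|g_{I^c}\|_1+4\Lambda\|\zeta\|_\infty .$$
By (a), the left side is at least $\|h\|_1/3$. ∎

### A.2 Proof of Lemma 7

(a) The bracket in (4) equals
$$\frac{\sin(\tau_{l+1}-\tau_l)}{\sin(\theta-\tau_l)\sin(\theta-\tau_{l+1})} . \tag{7}$$
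Let $\theta\in(0,\pi)$ not be a knot. The numerator is positive, and $\sin(\theta-\tau_i)$ has the sign of $\theta-\tau_i$. So (7) is negative for the cell containing $\theta$ and positive for every other cell. The brackets sum to zero, because they telescope and the cotangent has period $\pi$. The single negative term therefore has the same magnitude as the sum of all the others. The common factor in (4) preserves this relation, and continuity from the right extends it to the knots.

(b) Let $\nu=(c_j,\theta_j)_j$ and $\nu'=(c_j',\theta_j')_j$. Let $B_j\subset[N]$ consist of the cell of $\theta_j$ if $c_j\ne0$, and the cell of $\theta_j'$ if $c_j'\ne0$. Define
$$I_{\mathbf l}=\{j:\ B_j\cap\{l_1,\dots,l_{11}\}\ne\emptyset\}.$$
Each cell holds at most $b$ atoms of each configuration, so $|I_{\mathbf l}|\le22b\le q$.

Fix $j$. With real eleventh roots, put
$$\xi=c_j^{1/11}(w_l(\theta_j))_{l\in[N]},\qquad\xi'=(c_j')^{1/11}(w_l(\theta_j'))_{l\in[N]} .$$
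The $j$-th coordinates of the vectors $(\nu-\nu')(K_{\mathbf l})$ form the tensor $E=\xi^{\otimes11}-(\xi')^{\otimes11}$. Let $\bar\xi,\bar\xi'$ be $\xi,\xi'$ with the coordinates in $B_j$ set to zero. The entries of $E$ with $j\notin I_{\mathbf l}$ form the tensor $\bar E=\bar\xi^{\otimes11}-(\bar\xi')^{\otimes11}$. It suffices to prove $\|\bar E\|_1\le\|E\|_1/40$ and sum over $j$.

This is trivial if $\xi=\xi'=0$. Otherwise, by symmetry and homogeneity, assume $\|\xi\|_1=1\ge\|\xi'\|_1$. By (a), both $\|\bar\xi\|_1$ and $\|\bar\xi'\|_1$ are at most $1/2$. Replacing one factor at a time gives
$$\|\bar E\|_1\le11\cdot2^{-10}\|\xi-\xi'\|_1 . \tag{8}$$

Let $\sigma=\mathrm{sign}(\xi)$ and $\gamma=\langle\sigma,\xi'\rangle\in[-1,1]$. Contracting a mode with $\sigma$ does not increase $\|\cdot\|_1$. Contracting ten modes of $E$, and then all eleven, gives
$$\|\xi-\gamma^{10}\xi'\|_1\le\|E\|_1,\qquad1-\gamma^{11}\le\|E\|_1 .$$
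Since $0\le1-\gamma^{10}\le1-\gamma^{11}$,
$$\|\xi-\xi'\|_1\le\|\xi-\gamma^{10}\xi'\|_1+(1-\gamma^{10})\le2\|E\|_1 .$$
With (8), this gives $\|\bar E\|_1\le\frac{22}{1024}\|E\|_1\le\frac1{40}\|E\|_1$.

(c) By (7), $w_l$ is a constant of magnitude at most $1$ times $N-2$ linear forms, each of norm at most $\sqrt2$. The norm is submultiplicative, so
$$\sum_{\mathbf l}\|K_{\mathbf l}\|\le(N2^{N/2})^{11}\le3^{11N}.$$

For $2\le i\le N$, let $\omega_i=\prod_{i'\in[N]\setminus\{i\}}\sin(\tau_i-\tau_{i'})$. The knots lie on the grid, so $|\omega_i|\ge(2/G)^{N-1}$. At $\tau_i$ we have $w_{i-1}=\omega_i$ and $w_i=-\omega_i$, and all other $w_l$ vanish.

Let $F$ be a monomial of degree $N-2$. Define $t_1=0$ and $t_i=t_{i-1}-F(\tau_i)/\omega_i$. The form $F-\sum_lt_lw_l$ has degree $N-2$ and vanishes in the $N-1$ distinct directions $\tau_2,\dots,\tau_N$, so it is zero. Moreover $|t_l|\le(N-1)(G/2)^{N-1}\le G^N$. Each $P_a$ is a product of eleven such monomials, and multiplying their expansions proves the claim. ∎

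### A.3 Proof of Lemma 10

Write $u=Qg$ and $v=Qg'$ with independent standard Gaussian vectors $g,g'$. Put $\gamma_j=Q\beta_j^\star$, so that $3/4\le\|\gamma_j\|_2\le1$. The planar image of $\beta_j^\star$ is $(\langle\gamma_j,g\rangle,\langle\gamma_j,g'\rangle)$.

We use the bound $\mathbb P(|N(0,\sigma^2)|\le t)\le t/\sigma$. By a union bound, the lower bounds on $|\langle\beta_j^\star,u\rangle|$ fail with probability at most $0.001$. The upper bounds on $|\rho_j|$ fail with probability at most $me^{-m^2/2}\le0.001$.

Consider $j,j'\in\mathcal J$ with $\sin\angle(\beta_j^\star,\beta_{j'}^\star)\ge\Delta$. By bilinearity of the wedge product,
$$\|\gamma_j\wedge\gamma_{j'}\|\ge\Delta-2\cdot\Delta/4=\Delta/2.$$
Hence the part of $\gamma_{j'}$ orthogonal to $\gamma_j$ has length $\sigma\ge\Delta/2$. Its planar image is $N(0,\sigma^2I_2)$ and is independent of $\theta_j$. Taking the component normal to the direction $\theta_j$ shows that $|\rho_{j'}\sin(\theta_{j'}-\theta_j)|$ is distributed as $|N(0,\sigma^2)|$. Outside an event of probability $0.001$, this quantity is at least $\Delta/(2000m^2)$ for all such pairs.

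When none of the three failures occurs, every such pair has
$$|\sin(\theta_{j'}-\theta_j)|\ge\Delta/(2000m^3)>\pi/G,$$
so its two angles lie in different arcs. By Assumption 3, each arc contains at most $b$ angles. ∎

## Appendix B. Proofs of Theorems and Corollaries

### B.1 Proof of Theorem 6

We first show that a regular configuration lies in $\mathcal C(\tau)$ for some set $\tau$ of $L$ knots. Sweep the arcs from left to right, and extend the current cell as long as it holds at most $b$ atoms. Any two consecutive cells together hold at least $b+1>q/22$ atoms. So there are at most $44m/q+1$ cells, and hence at most $L$. Add arbitrary knots to reach $L$.

For any set of $N$ knots, Lemma 7(c) gives
$$\max_a\|(\nu-\nu')(P_a)\|_1\le G^{11N}[\![\nu-\nu']\!] . \tag{9}$$

(a) We prove (3) more generally, for $\nu\in\mathcal C(\tau)$ and $\nu'\in\mathcal C(\tau')$ with $|\tau|=|\tau'|=L$. Choose a set of $N$ knots containing $\tau\cup\tau'$. Both configurations belong to its class. Split each $(\nu-\nu')(K_{\mathbf l})$ according to the set $I_{\mathbf l}$ of Lemma 7(b). Lemmas 5(a) and 7(c) then give
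$$[\![\nu-\nu']\!]\le\Big(\frac13+\frac1{40}\Big)[\![\nu-\nu']\!]+\Lambda3^{11N}\max_a\|A(\nu-\nu')(P_a)\|_\infty .$$
Rearranging and applying (9) proves (3).

(b) Round the angles of $\nu$ down to multiples of $\pi/G'$, and call the result $\nu^\flat$. Each angle stays in its arc, so $\nu^\flat$ is regular. Since $|P_a'|\le r$,
$$\|(\nu-\nu^\flat)(P_a)\|_1\le mRr\pi/G'\le\delta,\qquad\|Y_a-A\nu^\flat(P_a)\|_\infty\le3\delta .$$

Consider a run of the algorithm in which $\nu^\flat\in\mathcal C(\tau)$. Let $\varepsilon_t=[\![\nu^t-\nu^\flat]\!]$, computed with the $N$ knots of that run. Apply Lemma 5(b) with
$$g=(\nu^\flat-\nu^t)(K_{\mathbf l}),\qquad\zeta=Y(K_{\mathbf l})-A\nu^\flat(K_{\mathbf l}),$$
so that $\|\zeta\|_\infty\le3\delta\|K_{\mathbf l}\|$. Summing over $\mathbf l$ and using Lemma 7(b) and (c),
$$\sum_{\mathbf l}\|Z_{\mathbf l}-\nu^\flat(K_{\mathbf l})\|_1\le\tfrac6{40}\varepsilon_t+36\Lambda3^{11N}\delta .$$
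The configuration $\nu^\flat$ is feasible in Step 2. By the triangle inequality, $\varepsilon_{t+1}$ is at most twice the left side. Thus
$$\varepsilon_{t+1}\le\tfrac12\varepsilon_t+72\Lambda3^{11N}\delta,\qquad\varepsilon_0\le3^{11N}mR .$$

The final iterate of this run therefore has $\varepsilon_t\le145\Lambda3^{11N}\delta$. By (9), its residual is at most $3\delta+290\Lambda H\delta$. The returned $\hat\nu$ has no larger residual, so
$$\max_a\|A(\hat\nu-\nu^\flat)(P_a)\|_\infty\le296\Lambda H\delta .$$
Also $\hat\nu\in\mathcal C(\tau')$ for some set $\tau'$ of $L$ knots. The general form of (a) bounds its error against $\nu^\flat$ by $592\Lambda^2H^2\delta$, and rounding adds at most $\delta$.

There are at most $G^L$ runs. Each round solves $N^{11}$ linear programs, $d_2G'$ weighted medians and one assignment problem. This gives the running time. ∎

### B.2 Proof of Theorem 8

*Moment estimates.* By Cauchy–Schwarz and the independence of $x$ and $z$, for unit vectors $u_t$,
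$$\mathbb E\big[y^2z_j^2\langle S_k(x),u_1\otimes\dots\otimes u_k\rangle^2\big]\le M^{3/2}\le M^2.$$
Also $\mathbb E[z_j^2z_{j'}^2]\le M^2$.

We may assume $\lambda\le1/(12\Lambda)$, since otherwise the claimed bound exceeds $2$. Then $n\ge n_0$, and each block has at least $n/(2n_0)$ observations. By Chebyshev's inequality, a block mean errs by more than $\lambda$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-n_0/8}\le(d_1d_2)^{-2k}$.

Each stage estimates at most $(d_1d_2)^k$ means. So all are accurate to $\lambda$, except with probability $(d_1d_2)^{-k}$. On this event $A$ is admissible.

*Reduction to the plane.* Let $U$ be the union of the supports of the active indices, so $|U|\le ms$. Both $T$ and its thresholded estimate vanish outside $U^k$. They differ by at most $2\lambda$ in each entry.

By Markov's inequality, $\|u_U\|_1\vee\|v_U\|_1\le W$ with probability at least $0.99$. The estimates of (5) then err by at most $2\lambda W^{k-1}$. By Lemma 10 with $Q=I$, the pair $(u,v)$ is good with probability at least $0.997$. Each $\nu_{e_i}$ is then regular, with amplitudes at most $R=m^{k-1}$.

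Replacing $\Sigma$ by $A$ in (5) costs at most $\lambda mR$. The total error is at most
$$2\lambda W^{k-1}+\lambda m^k\le\lambda W^k=\delta.$$
By Theorem 6(b), every entry of every $\tilde\beta_j$ is estimated within $\varepsilon_\infty=600\Lambda^2H^2W^k\lambda$.

*Truncation and normalization.* Each kept entry errs by at most $\varepsilon_\infty$. If a nonzero entry of $\tilde\beta_j$ is discarded, then some zero entry was kept. The discarded true entry therefore has magnitude at most $2\varepsilon_\infty$. Hence, for all $j\in[d_2]$,
$$\|\bar\beta_j-\tilde\beta_j\|_2\le\varepsilon:=\sqrt{5s}\,\varepsilon_\infty,\qquad\|\tilde\beta_j\|_2\ge|\mu_j|(2000m)^{-k}. \tag{10}$$
Since $H\le(3G)^k$,
$$\mathrm{dist}(\hat\beta_j,\beta_j^\star)\le\frac{2\varepsilon}{\|\tilde\beta_j\|_2}\le\Big(\frac m\Delta\Big)^{Ck}\frac{W^k\sqrt s\,\lambda}{\kappa^2|\mu_j|}. \tag{11}$$
Substituting $W=200ms$ and the value of $\lambda$ proves the error bound.

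Forming and evaluating the tensor takes time $\mathrm{poly}(n,d_2,k)\,d_1^{k+1}$. There are $d_1$ calls to the planar algorithm, each with $R/\delta\le\sqrt n$. This proves the time bound. ∎

### B.3 Proof of Theorem 9

Work on the event of Theorem 8. The condition on $n$ makes $\varepsilon$ in (10) at most $\frac\Delta4\mu(2000m)^{-k}$. Then $\|\bar\beta_j\|_2\ge3\varepsilon$ for $j\in\mathcal J$, while $\|\bar\beta_j\|_2\le\varepsilon$ for $j\notin\mathcal J$. So every active $\bar\beta_j$ lies in the range of $Q$, and
$$\|Q\beta_j^\star-\beta_j^\star\|_2\le\varepsilon/\|\tilde\beta_j\|_2\le\Delta/4.$$

Condition on the first stage. By Lemma 10, the new pair $(u,v)$ is good with probability at least $0.997$. Since $Q$ has rank at most $m$, Markov's inequality gives $\|u\|_2\vee\|v\|_2\le200m=W$ with probability at least $0.99$.

The new observations are independent of $(u,v)$. By the moment estimate in B.2, the estimates of (5) err by at most $\lambda W^{k-1}$, except with probability $(d_1d_2)^{-k}$. The derivation of (11) now applies with $W=200m$, which gives (6). ∎

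### B.4 Proof of Corollary 11

Take two valid parameters with the same tensor. By Lemma 10 with $Q=I$, the pairs $(u,v)$ that are good for both have positive measure. For such a pair, apply (5) and Theorem 6(a) with $A=\Sigma$, for every $e$. This gives
$$\mu_j\langle\beta_j,u\rangle^{k-1}\beta_j=\mu_j'\langle\beta_j',u\rangle^{k-1}\beta_j' .$$
A polynomial identity that holds on a set of positive measure holds everywhere. Taking the inner product with $u$ shows that the symmetric tensors $\mu_j\beta_j^{\otimes k}$ and $\mu_j'(\beta_j')^{\otimes k}$ are equal. ∎

### B.5 Proof of Theorem 12

*The design.* In case (a), $\Pi_{jj'}=m^{-1}\sum_{|a|\le k_0}e^{\mathrm ia(\phi_j-\phi_{j'})}$. For $h$ in the cone of Assumption 2,
$$h^\top\Pi h\le\frac{2k_0+1}m\|h\|_1^2\le\frac{16q(2k_0+1)}m\|h_I\|_2^2\le\tfrac12\|h_I\|_2^2 .$$
So Assumption 2 holds with $\kappa=1/2$.

We choose $\alpha$ so that
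$$\Sigma\,(\alpha_jt(\phi_j))_{j\in[m]}=0\quad\text{for every trigonometric polynomial }t\text{ of degree at most }k_0 . \tag{12}$$
In case (a), $\alpha=(1,\dots,1)$ works. In case (b), (12) imposes at most $m/2$ independent linear equations on $\alpha$. Take a vertex of the polytope of solutions in $[-1,1]^m$. At least $m/2$ of its coordinates are $\pm1$.

*The instances.* Let $V\in\mathbb R^{d_1\times2}$ have orthonormal columns supported on the first $s$ coordinates. Set $\beta_j^\star=V(\cos\phi_j,\sin\phi_j)^\top$. Each index is parallel to at most one other. The sine of its angle with each remaining index is at least $2/m$. Since $b\ge2$, Assumption 3 holds with $\Delta=1/m$.

For $X\in\mathbb R^2$, define
$$g_z(X)=\frac1{\sqrt2\|z\|_1}\sum_jz_j\alpha_jf(X_1\cos\phi_j+X_2\sin\phi_j)\in[-1,1],$$
with $g_0=0$. Under $\mathbb P_V$, let $y=\sigma\sqrt2\|z\|_1$, where $\sigma=\pm1$ has conditional mean $g_z(V^\top x)$ given $(x,z)$. This is an instance of (1). Under $\mathbb P_0$, let $\sigma$ be an independent fair sign. The likelihood ratio of $(x,z,\sigma)$ is $1+D_V$, where $D_V=\sigma g_z(V^\top x)$.

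For $a\le k_0$, the Gaussian Stein identity shows that $\mathbb E_x[g_z(V^\top x)S_a(x)]$ is a multiple of $\sum_jz_j\alpha_j(\beta_j^\star)^{\otimes a}$. The entries of $(\beta_j^\star)^{\otimes a}$ are trigonometric polynomials of degree at most $a$ in $\phi_j$. Almost surely $z$ is orthogonal to $\ker\Sigma$, so the sum vanishes by (12). Hence the moments (2) vanish up to order $k_0$. Also, for almost every $z$, the function $g_z$ is orthogonal to all polynomials of degree at most $k_0$.

*Near orthogonality.* Draw $n_1=\lfloor e^{\sqrt s/16}/2\rfloor$ frames $V$ independently and uniformly. For two of them, an entry of $V^\top V'$ exceeds $s^{-1/4}/2$ in magnitude with probability at most $2e^{-\sqrt s/8}$. There are four entries and fewer than $e^{\sqrt s/8}/8$ pairs. So some family of $n_1$ frames has $\|V^\top V'\|_{\mathrm{op}}\le s^{-1/4}$ for all distinct pairs. Fix such a family.

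For a distinct pair, rotate $V^\top x$ and $(V')^\top x$ so that their cross-covariance is diagonal, with entries $\chi_1,\chi_2\in[0,s^{-1/4}]$. Normalized product Hermite polynomials of the two vectors are uncorrelated unless they have the same multi-index $(a_1,a_2)$. In that case their correlation is $\chi_1^{a_1}\chi_2^{a_2}$. Expanding $g_z$, applying Cauchy–Schwarz and averaging over $z$ gives
$$\mathbb E_0D_V^2\le1,\qquad|\mathbb E_0D_VD_{V'}|\le s^{-(k_0+1)/4}=\eta^2/2,$$
where $\eta$ is the tolerance in the theorem.

*Counting queries.* Fix a query $\psi$. Suppose $n_2$ frames have $|\mathbb E_V\psi-\mathbb E_0\psi|>\eta$. Summing over these frames with suitable signs and using Cauchy–Schwarz,
$$n_2^2\eta^2\le\mathbb E_0\Big(\sum\pm D_V\Big)^2\le n_2+n_2^2\eta^2/2 .$$
Hence $n_2\le s^{(k_0+1)/4}$.

Let the oracle answer $\mathbb E_0\psi$ whenever this answer is legal. Fix the random seed of an algorithm that makes at most $n_3$ queries. For all but $n_3s^{(k_0+1)/4}$ frames, it sees the same transcript and returns the same $\hat\beta_j$.

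This output is accurate for at most one frame. Otherwise indices from two frames would have an inner product of magnitude at least $1/2>s^{-1/4}$. Averaging over the seed and the frame gives
$$\frac12\le\frac{n_3s^{(k_0+1)/4}+1}{n_1},$$
which implies the stated bound. ∎

### B.6 Proof of Proposition 13

For each set of $\min(d_1,2ms)$ coordinates, take a $1/(2k)$-net of the unit sphere on those coordinates. The union $\mathcal N$ of these nets has at most $(5kd_1)^{2ms}$ points. Estimate $\Sigma$, and the values of $T$ on $\mathcal N^k$, by medians of block means. As in B.2, with $Ckms\log(kd_1d_2)$ blocks and with probability at least $0.99$, all errors are at most
$$\lambda'=CM\sqrt{kms\log(kd_1d_2)/n}.$$
We may assume $\lambda'\le1/(12\Lambda)$, since otherwise the claim is trivial. The estimate $A$ of $\Sigma$ is then admissible.

Return any valid parameter $(\mu_j',\beta_j')_j$, with $s$-sparse indices, for which the right side of (2), with $A$ in place of $\Sigma$, matches all the estimates within $(m+1)\lambda'$. The true parameter qualifies.

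Each of the $d_2$ coordinates of the tensor
$$\sum_jA_j\otimes\big(\mu_j(\beta_j^\star)^{\otimes k}-\mu_j'(\beta_j')^{\otimes k}\big)$$
is a $k$-linear form bounded by $2(m+1)\lambda'$ on $\mathcal N^k$. It involves at most $2ms$ coordinates of $\mathbb R^{d_1}$. Replacing unit arguments by net points one at a time changes its value by at most half of its supremum. So it is bounded by $4(m+1)\lambda'$ on all unit vectors.

Let $Q$ project onto the span of the active indices of both parameters. By Lemma 10 and Markov's inequality, some pair $(u,v)$ is good for both and has $\|u\|_2\vee\|v\|_2\le200m$. Define $\tilde\beta_j'$ from the returned parameter in the same way as $\tilde\beta_j$. Applying (5), with $A$ in place of $\Sigma$, and Theorem 6(a) for every unit $e$ gives
$$\|\tilde\beta_j-\tilde\beta_j'\|_2\le8\Lambda H(m+1)(200m)^{k-1}\lambda' .$$
Finally,
$$\mathrm{dist}(\beta_j',\beta_j^\star)\le2\|\tilde\beta_j-\tilde\beta_j'\|_2/\|\tilde\beta_j\|_2,\qquad\|\tilde\beta_j\|_2\ge|\mu_j|(2000m)^{-k}.$$
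This proves the inequality in (6). ∎
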